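# What Differential Refinement Logic Proves about Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what a proof in the uniform substitution calculus of differential refinement logic dRL certifies. Refinement in dRL compares only the final states of two hybrid programs. Its calculus turns out to certify a stronger relation, *sampling refinement*, in which the abstract program follows every continuous trajectory of the refining one without interrupting it at additional instants. Relative to differential dynamic logic dL, the unchanged calculus proves exactly the sampling refinements between concrete programs whose differential equations list all variables that the programs write. One commutation axiom removes this restriction on variables. Two further axioms give relative completeness for trajectory inclusion between concrete programs whose differential equations contain a clock. The results allow nested loops and extend to formulas in which refinements occur positively. None of the three axioms can be dropped.

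## 1 Introduction

Many requirements on hybrid systems concern whole trajectories: deadlines, energy consumption, or the order in which regions are visited. Differential refinement logic dRL [6] seems unable to transfer them from one model to another. Its refinement $\alpha\le\beta$ says only that every final state of $\alpha$ is a final state of $\beta$. Prebet and Platzer [13] gave dRL a uniform substitution calculus in which states include differential symbols. They observed that refinement between two single differential equations then respects timing. For composite programs it does not, since moving up and then down has the same outcome as moving down and then up.

This paper asks whether a *proof* of a refinement can forget the trajectory in this way, and which relation between programs the proofs establish. The answer has three parts. Provability is relative to the valid formulas of dL, and *concrete* programs have polynomial terms and no uninterpreted symbols.

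1. Every provable refinement is a *sampling refinement* (Theorem 1). Each run of $\alpha$ is matched by a run of $\beta$ with the same final state and trajectory. The matching run is interrupted at no additional instants, and its evolution domains would let each evolution of $\alpha$ continue at least as long.
2. Conversely, the calculus of [13] proves every sampling refinement between concrete programs whose differential equations list all written variables (Theorem 4). With one more axiom, this holds for all concrete programs (Theorem 3).
3. With two further axioms, the calculus proves exactly the trajectory inclusions between concrete programs with a clock (Theorem 3). Each of the three axioms is needed (Theorem 2).

Proofs in the calculus of [13] therefore already transfer every property of finite trajectories. On the other hand, no such proof shows that a clock refines the same clock split at an event, even with all of dL available.

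One challenge is to find what a run should record. The definition of the free variables of a refinement in [13] has deductive power of its own, and makes the calculus unsound for traces that record the whole state. Another is that the axioms compare programs of similar shape, while programs with the same trajectories can have unrelated loops and hidden variables. This is overcome by deriving, inside the calculus, that a program is the union of its individual executions.

## 2 Related Work

Loos and Platzer introduced dRL [6]. The calculus studied here is due to Prebet and Platzer [13]. Their completeness results concern loop-free discrete programs and a class of control loops with idempotent controllers. Their later work [14] derives congruence and refactoring principles, again for final states. Its implementation has an axiom for moving nondeterministic assignments through programs. The axiom (swap) below serves the same purpose, and no novelty is claimed for it. The differential ghost equivalence of [14] changes the set of evolving variables and is not part of the calculi considered here.

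Trace semantics for hybrid programs appear in temporal extensions of dL [8]. Closest to the present work is the logic dARL of Hellwig, Qian and Platzer [4], which defines refinement as trace inclusion on chosen variables. It has its own sound calculus, focused on continuous programs and complete for certifying index reductions. Trajectories are concatenated here as they are there. Completeness for trajectory inclusion between programs with loops does not appear to be known for any of these calculi.

History and prophecy variables [1], and forward and backward simulations [7], are semantically complete methods for trace inclusion under suitable hypotheses. Both ideas are used below, where the task is to realize them with a fixed list of axioms. Theorem 4 adapts Kozen's algebraic subset construction [5]. Reading axioms as rewriting rules on words follows the treatment of Kleene algebra with hypotheses [3]. Relative completeness is meant in the sense of Cook [2], and the coding of real sequences is Platzer's [9].

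## 3 A Semantics of Runs for dRL

This section recalls dRL and gives it a family of semantics that includes the original one.

### 3.1 Syntax

Terms $\theta$ are built from variables, numerals, function symbols, $+$, $\cdot$ and differentials $(\theta)'$. Function symbols denote smooth functions. The differential symbol $x'$ of a variable $x$ is itself a variable. Formulas and programs are

$$\phi ::= \theta\le\theta \mid p(\theta,\dots,\theta)\mid \neg\phi\mid\phi\wedge\phi\mid\forall x\,\phi\mid[\alpha]\phi\mid\alpha\le\alpha$$

$$\alpha ::= a\mid {?\phi}\mid x:=\theta\mid x:=*\mid\{x'=\theta\ \&\ Q\}\mid\alpha\cup\alpha\mid\alpha;\alpha\mid\alpha^*.$$

Mutual refinement is written $\alpha=\beta$. The dL formulas are those without refinements. In a differential equation, $x$ is a vector of distinct *evolving* variables, listed in a fixed order, and $x'$ is disjoint from $x$ and not free in $\theta$. Tests may contain modalities and differential symbols. The differential equations *of* a program are those outside its tests.

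**Definition 1 (Fragments).** An expression is *concrete* if it has no function, predicate or program symbols, no differentials and no refinements, and if each domain $Q$ is a first-order formula without the corresponding $x'$. A formula is *positive* if it is built from concrete formulas and refinements between concrete programs by $\wedge,\vee,\forall,\exists,[\gamma],\langle\gamma\rangle$ with $\gamma$ concrete. A refinement $\alpha\le\beta$ is

- *clocked* if, for some variable $t$, all differential equations of $\alpha$ and $\beta$ contain $t'=1$;
- *transparent* if, for some vector $x$, all these equations evolve exactly $x$, and $\alpha,\beta$ write only variables among $x,x'$.

Conditional refinements $\phi\to\alpha\le\beta$ with $\phi,\alpha,\beta$ concrete are positive.

### 3.2 Semantics

Let $e$ be $\{x'=\theta\ \&\ Q\}$ and let $\nu$ be a state. Follow the unique maximal solution from $\nu$, with $x'$ holding the value of $\theta$. Let $J$ be the set of $r\ge0$ such that the solution exists and satisfies $Q$ throughout $[0,r]$. The *horizon* $h_e^\nu$ maps each $r\in J$ to the valuation of $x,x'$ at time $r$.

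A *step* is a pair $(h,r)$. Here $h$ maps an initial interval of $[0,\infty)$ to valuations of some finite set of variables, and the *duration* $r$ lies in that interval. Write $h\subseteq k$ if $k$ extends $h$, and put $h^{+r}(s)=h(r+s)$. A *word* is a finite sequence of steps, and $\varepsilon$ is the empty word.

**Definition 2 (Admissible preorder).** A preorder $\preceq$ on words is *admissible* if concatenation is monotone for it and, for all steps,

- (A1) $\varepsilon\preceq(h,0)$;
- (A2) $(h,r)\preceq(k,r)$ if $h\subseteq k$;
- (A3) $(h,r)(h^{+r},s)\preceq(h,r+s)$.

**Definition 3 (Run semantics).** Fix an admissible $\preceq$. A program denotes a set of *runs* $(\nu,w,\omega)$, where $\nu,\omega$ are states and $w$ is a word.

1. Program constants denote arbitrary sets of runs.
2. Tests and assignments have their usual transitions, with word $\varepsilon$.
3. A differential equation $e$ has the runs $(\nu,(h,r),\omega)$ where $h=h^\nu_e$ and $\omega$ is $\nu$ updated by $h(r)$.
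4. Choice is union. Sequence composes runs and concatenates their words. The loop $\alpha^*$ is the union of all $\alpha^n$.

The formula $\alpha\le\beta$ is true in $\nu$ if for every run $(\nu,w,\omega)$ of $\alpha$ there is a run $(\nu,w',\omega)$ of $\beta$ with $w\preceq w'$. The other connectives are as usual, and modalities ignore words. A formula is *$\preceq$-valid* if it is true in all states and interpretations.

The preorder that relates all words gives the semantics of [13]. Two others matter here.

**Definition 4 (Trajectories and sampling).** Let $w=(h_1,r_1)\cdots(h_n,r_n)$ with $n\ge0$, and put $s_p=r_1+\dots+r_p$.

1. The *trajectory* of $w$ is the function on $[0,s_n)$ with value $h_p(s)$ at time $s_{p-1}+s$, for $0\le s<r_p$. Write $w\approx w'$ if the trajectories are equal.
2. Write $w\preceq_{\rm s}(k,s)$ if $s=s_n$ and $h_p\subseteq k^{+s_{p-1}}$ for all $p$. For steps $\sigma_1,\dots,\sigma_m$, write $w\preceq_{\rm s}\sigma_1\cdots\sigma_m$ if $w=w_1\cdots w_m$ with $w_q\preceq_{\rm s}\sigma_q$ for all $q$.

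Both relations are admissible. Transitivity of $\preceq_{\rm s}$ holds because $h\subseteq k$ implies $h^{+r}\subseteq k^{+r}$. Each instance of $w\preceq_{\rm s}(k,s)$ follows from (A1) or from (A2) and (A3), so $\preceq_{\rm s}$ is the least admissible preorder. Validity for $\approx$ and $\preceq_{\rm s}$ is called *trajectory validity* and *sampling validity*.

**Example 1 (Three notions of refinement).** Let $up$ be $\{x'=1,t'=1\}$ and $down$ be $\{x'=-1,t'=1\}$. The formula

$$t=0\to(up;?t{=}1;down;?t{=}2;x':=0)\le(down;?t{=}1;up;?t{=}2;x':=0)$$

is valid in the sense of [13] but not trajectory valid. Now let $tick$ be $c:=t;\{t'=1\ \&\ t\le c+1\}$. Then

$$tick;tick^*;c:=0\ \le\ \{t'=1\};c:=0$$

is sampling valid. Its converse is trajectory valid but not sampling valid, because $tick$ must interrupt a step of duration 2.

### 3.3 Static Semantics

FV, BV and MBV are the syntactic free, bound and must-bound variables of [13]. In particular,

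$$\mathrm{FV}(\alpha\le\beta)=\mathrm{FV}(\alpha)\cup\mathrm{FV}(\beta)\cup\big((\mathrm{BV}(\alpha)\cup\mathrm{BV}(\beta))\setminus(\mathrm{MBV}(\alpha)\cap\mathrm{MBV}(\beta))\big).$$

This definition is the reason why steps record only evolving variables. Consider the equivalence $\{t'=1\};y:=0\ =\ y:=0;\{t'=1\}$. It is provable under the assumption $y=0$, where both assignments do nothing. Since $y$ is not free in it, it is provable outright. Yet the two programs can hold different values in $y$ during the evolution.

**Lemma 1 (Coincidence and bound effect).** Fix an admissible preorder and an interpretation.

1. States that agree on $\mathrm{FV}(\phi)$ give $\phi$ the same truth value.
2. Let $(\nu,w,\omega)$ be a run of $\alpha$ and $\nu=\tilde\nu$ on $V\supseteq\mathrm{FV}(\alpha)$. Then $\alpha$ has a run $(\tilde\nu,w,\tilde\omega)$ with $\omega=\tilde\omega$ on $V\cup\mathrm{MBV}(\alpha)$.
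3. Runs of $\alpha$ change only variables in $\mathrm{BV}(\alpha)$.

The point is that the word stays the same in part 2 (see Appendix A).

## 4 Proof Calculus

The calculus of [13] contains the axioms and rules of dL, uniform substitution, and the equations of Kleene algebra with tests. It also has laws for commuting and merging assignments and tests, and the following axioms, where $e$ is $\{x'=f(x)\ \&\ p(x)\}$.

| Name | Axiom |
|---|---|
| ($\le_t$) | $a\le c\wedge c\le b\to a\le b$ |
| ($[\le]$) | $a\le b\to([b]P\to[a]P)$ |
| (?) | $?p\le{?q}\leftrightarrow(p\to q)$ |
| ($\cup_l$) | $a\cup b\le c\leftrightarrow a\le c\wedge b\le c$ |
| ($\cup_r$) | $a\le b\vee a\le c\to a\le b\cup c$ |
| (;) | $a\le c\wedge[a](b\le d)\to a;b\le c;d$ |
| (det) | $\gamma;a\le\gamma;b\leftrightarrow[\gamma](a\le b)$, where $\gamma$ is $?p$ or $x:=f$ |
| ($\mathrm{loop}_l$) | $[a^*](a;b\le b)\to a^*;b\le b$ |
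| ($\mathrm{loop}_r$) | $a;b\le a\to a;b^*\le a$ |
| (unloop) | $[a^*](a\le b)\to a^*\le b^*$ |
| (:=) | $(x:=f)=(x:=*;?x{=}f)$ |
| (stutter) | $(x:=x)={?true}$ |
| (ODE) | $e\le\{x'=g(x)\ \&\ q(x)\}\leftrightarrow[e](x'=g(x)\wedge q(x))$ |
| (DW) | $e={?p(x)};e;?p(x)$ |
| (DE) | $e=e;x':=f(x)$ |
| (DX) | $x':=f(x);?p(x)\le e$ |
| (idemp) | $e;e=e$ |

All axioms listed in [13] are included. They are read for all choices of distinct variables, including differential symbols in assignments, and for differential equations of every dimension. The postcondition $P$ denotes an arbitrary set of states and may be replaced by any formula.

Write $\vdash\phi$ if $\phi$ is derivable in this calculus from valid dL formulas. The completeness proofs use only concrete such formulas and the axioms of first-order logic with equality [10].

Three more axioms are considered. In (swap), $y$ is distinct from $x,x'$. In the other two, $e_t$ is $\{x'=f(x,t),t'=1\ \&\ p(x,t)\}$, the program $e_t^{\le c}$ is $e_t$ with $t\le c$ added to its domain, and $c$ is a nullary function symbol.

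$$\begin{array}{ll}
\text{(swap)} & y:=*;e\ =\ e;y:=*\\
\text{(zero)} & t=c\ \to\ e_t;?t{=}c\ \le\ x':=f(x,t);t':=1\\
\text{(split)} & t\le c\ \to\ e_t;?t{\ge}c\ \le\ e_t^{\le c};?t{=}c;e_t
\end{array}$$

Write $\vdash_{\rm sw}$ when (swap) is added and $\vdash_{\rm tr}$ when all three are added.

### 4.1 Soundness

**Theorem 1 (Soundness for runs).** Let $\preceq$ be admissible. If $\vdash_{\rm sw}\phi$, then $\phi$ is $\preceq$-valid. If $\preceq$ contains $\approx$, the same holds for $\vdash_{\rm tr}\phi$.

Conditions (A1), (A2) and (A3) correspond to (DX), (ODE) and (idemp), and Lemma 1 justifies uniform substitution (see Appendix A). All three calculi are thus sound for the original semantics and for trajectories. In particular, suppose $\vdash_{\rm tr}\phi\to\alpha\le\beta$ with $\phi,\alpha,\beta$ concrete. Then, from any state satisfying $\phi$, every property of all trajectories of $\beta$ holds for all trajectories of $\alpha$.

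### 4.2 Independence

**Theorem 2 (Independence).** Each formula below is positive, clocked and trajectory valid. It is not derivable if the axiom named beside it is omitted from $\vdash_{\rm tr}$.

$$\begin{array}{ll}
\text{(swap)} & \{t'=1\};y:=*\ \le\ y:=*;\{t'=1\}\\
\text{(zero)} & t=0\to\{t'=1\};?t{=}0\ \le\ t':=1\\
\text{(split)} & \{t'=1\}\le(\{t'=1\ \&\ t\le1\}\cup\{t'=1\ \&\ t\ge1\})^*
\end{array}$$

The last formula is the usual way of splitting an evolution at an event [11]. The last two formulas are refuted by suitable admissible preorders. The first holds for all of them, so it needs a different model, which remembers how much choice remains after time has passed (see Appendix A).

## 5 Relative Completeness

This section proves converses of Theorem 1. Each program is first decomposed into its executions, and the executions are then compared one at a time. Proofs of the lemmas are in Appendix B.

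### 5.1 Programs as Unions of Executions

Fix concrete programs $\alpha,\beta$. Let $X$ be the vector of their bound variables and $e_1,\dots,e_m$ their differential equations. Let $L$ be a vector of fresh *local* variables, long enough for the finitely many constructions below. All other variables are *parameters*. From now on $a,b,c,d$ are vectors of fresh parameters that hold values of $X$.

A concrete program $\gamma$ is *clean* if $\mathrm{BV}(\gamma)\subseteq X\cup L$ and $L=0\to[\gamma]L=0$ is valid. For clean programs, let $\gamma\sqsubseteq\delta$ be the formula

$$\forall X\,\forall L\,(L=0\to\gamma\le\delta),$$

and write $\simeq$ for both directions. Only parameters are free in these formulas.

Let $\gamma(z)$ be clean, with a parameter $z$ that is nowhere bound in it. Its *join* is the clean program

$$\textstyle\bigvee_z\gamma(z)\quad\text{defined as}\quad l:=*;\gamma(l);l:=0,$$

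where $l\in L$ does not occur in $\gamma(z)$. Joins over several parameters are nested. For a concrete formula $\psi$ about parameters, $\bigvee_{z:\psi}\gamma(z)$ means $\bigvee_z(?\psi;\gamma(z))$.

**Lemma 2 (Joins).** For clean $\delta_1,\delta_2,\eta$ without $z$, the calculus $\vdash_{\rm sw}$ proves

- (J1) $\psi\to\gamma(z)\sqsubseteq\bigvee_{z:\psi}\gamma(z)$;
- (J2) $\forall z\,(\psi\to\delta_1;\gamma(z);\delta_2\sqsubseteq\eta)\to\delta_1;\big(\bigvee_{z:\psi}\gamma(z)\big);\delta_2\sqsubseteq\eta$.

Axiom (swap) is not needed if these programs have no differential equations.

Let $\rho_\gamma(a,b)$ be $[X:=a]\langle\gamma\rangle X=b$. A *move* is a triple $(i,a,b)$ with $\rho_{e_i}(a,b)$. A *script* is a finite sequence of moves, whose endpoints need not match.

Finite sequences of reals can be coded by their length and one real number, such that the entries are definable in dL [9]. Scripts can therefore be held in parameters, and finite iterations of definable relations are definable. By recursion on $\gamma$, this gives a concrete formula $\mathrm{Ex}_\gamma(a,z,b)$. It says that $\gamma$ has an execution from $a$ to $b$ whose continuous parts form the script $z$.

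The following clean programs replay a script. Here $z^k$ is the $k$-th move of $z$ from the right, and $l\in L$ does not occur in $\pi(z,k)$.

$$\begin{array}{ll}
\mathrm{Mv}(i,a,b): & X:=a;\ e_i;\ ?X{=}b;\ X:=0\\
\pi(z,k): & \bigcup_{i=1}^m\ \bigvee_{a,b:\,z^k=(i,a,b)}\mathrm{Mv}(i,a,b)\\
\Pi(z,n): & l:=n;\ (?l{>}0;\ \pi(z,l);\ l:=l-1)^*;\ ?l{=}0\\
\mathrm{Rep}(z): & X:=0;\ \Pi(z,|z|)\\
\mathrm{Path}(a,z,b): & ?X{=}a;\ \mathrm{Rep}(z);\ X:=b
\end{array}$$

**Lemma 3 (Normal form).** Let $\gamma$ be a concrete program that writes only $X$, does not mention $L$, and has its differential equations among the $e_i$. Then

$$\textstyle\vdash_{\rm sw}\ \gamma\simeq\bigvee_{a,z,b:\,\mathrm{Ex}_\gamma(a,z,b)}\mathrm{Path}(a,z,b).$$

Write $\mathrm{Jmp}(\psi)$ for $\bigvee_{a,b:\psi}(?X{=}a;X:=b)$. If $\gamma$ has no differential equations, then $\vdash\gamma\simeq\mathrm{Jmp}(\rho_\gamma)$.

### 5.2 Completeness with Additional Axioms

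Let $h_i^a$ be the horizon of $e_i$ from $X=a$, and let $x$ be the evolving vector of $e_i$. Scripts are rewritten at any position by the following rules, in which all triples must be moves.

- (R1) $\varepsilon\rightsquigarrow(i,a,b)$, if $e_i$ leads from $a$ to $b$ in time zero.
- (R2) $(i,a,b)\rightsquigarrow(j,c,d)$, if $h_i^a\subseteq h_j^c$ and $b,d$ agree on $x,x'$.
- (R3) $(i,a,b)(i,b,c)\rightsquigarrow(i,a,c)$.

For trajectories of clocked programs there are three more rules.

- (R4) The converse of (R1).
- (R5) The converse of (R3).
- (R6) Rule (R2) with $h_i^a$ restricted to $[0,b_t-a_t]$.

**Lemma 4 (Rewriting).** For (R1)–(R3), the relation $\rightsquigarrow^*$ is definable by a concrete formula, and $\vdash_{\rm sw}z\rightsquigarrow^*z'\to\mathrm{Rep}(z)\sqsubseteq\mathrm{Rep}(z')$. If $\alpha\le\beta$ is clocked, the same holds for (R1)–(R6) and $\vdash_{\rm tr}$.

**Theorem 3 (Relative completeness).** Let $\phi$ be positive.

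1. $\vdash_{\rm sw}\phi$ if and only if $\phi$ is sampling valid.
2. If all refinements in $\phi$ are clocked, then $\vdash_{\rm tr}\phi$ if and only if $\phi$ is trajectory valid.

*Proof.* Soundness is Theorem 1. Call a concrete formula $W$ a *witness* for $\alpha\le\beta$ if $W\to\alpha\le\beta$ is derivable and $W$ is true wherever $\alpha\le\beta$ is true in the semantics at hand. It suffices to find witnesses. Indeed, replacing each refinement of a valid positive $\phi$ by a witness gives a valid dL formula. That formula provably implies $\phi$, by monotonicity of the connectives.

With the rewriting rules for the respective part, let $W$ be

$$\forall a\,\forall z\,\forall b\,\big(X=a\wedge\mathrm{Ex}_\alpha(a,z,b)\to\exists z'\,(z\rightsquigarrow^*z'\wedge\mathrm{Ex}_\beta(a,z',b))\big).$$

*$W$ provably implies the refinement.* Assume $W$ and $X=a$. If $\mathrm{Ex}_\alpha(a,z,b)$, then Lemmas 4 and 3 and (J1) give $\mathrm{Path}(a,z,b)\sqsubseteq\mathrm{Path}(a,z',b)\sqsubseteq\beta$. Paths starting at other values are blocked by $?X{=}a$. Lemma 3 and (J2) thus give $?X{=}a;\alpha\sqsubseteq\beta$. This derives

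$$W\wedge X=a\wedge L=0\to\alpha\le\beta.$$

Neither $a$ nor $L$ is free in $W$ or in $\alpha\le\beta$, so both equations can be eliminated.

*The refinement implies $W$.* Take an execution of $\alpha$ with script $z$ and word $w$. It is matched by an execution of $\beta$ with script $z'$ and word $w'$. We must show $z\rightsquigarrow^*z'$.

In part 1, each step $(k,s)$ of $w'$, with move $(j,c,d)$, corresponds to a block $(h_1,r_1)\cdots(h_n,r_n)\preceq_{\rm s}(k,s)$ of $w$. If $n=0$, then $s=0$ and (R1) inserts the move. Otherwise put $c_0=c$, and for $p\ge1$ let $c_p$ be reached from $c$ along $e_j$ in time $r_1+\dots+r_p$. Rule (R2) turns the $p$-th move of the block into $(j,c_{p-1},c_p)$. Rule (R3) merges these moves into $(j,c,d)$.

In part 2, the clock determines the duration of each move. Delete the moves of duration zero from $z$ by (R4). Use (R5) to cut the others at every time at which a step of $w'$ ends. Each resulting move lies within one move $(j,c,d)$ of $z'$, say between its relative times $s<s'$. Put $c_0=c$, and for $r>0$ let $c_r$ be reached from $c$ along $e_j$ in time $r$. Since $w\approx w'$, the horizon of the move agrees with $h_j^{c_s}$ on $[0,s'-s)$, and by continuity on $[0,s'-s]$. So (R6) turns the move into $(j,c_s,c_{s'})$. Finally, (R3) merges the pieces and (R1) inserts the moves of $z'$ of duration zero. ∎

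Every question of trajectory inclusion between concrete programs can be put in clocked form. Add a fresh clock $t'=1$ to all differential equations and append $t':=0$ to both programs. The new coordinate is determined by the elapsed time, so the answer does not change.

The restriction to positive formulas cannot simply be dropped. Negating the refinement in the first formula of Example 1 gives a formula that is sampling valid and trajectory valid. It is invalid in the original semantics, so by Theorem 1 it is not derivable.

### 5.3 Completeness of the Original Calculus

Axiom (swap) lets a proof choose real values before an evolution and use them afterwards. In a transparent refinement, the abstract program hides nothing but its control location, and a finite subset construction can replace these choices.

**Theorem 4 (Exactness of the original calculus).** Let $\phi$ be positive with only transparent refinements. Then $\vdash\phi$ if and only if $\phi$ is sampling valid.

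The proof annotates $\alpha$ with the set of locations that $\beta$ could have reached by matching steps. The annotated program is provably equivalent to $\alpha$ and is provably simulated by $\beta$. What remains is a dL formula about the final discrete parts (see Appendix C). The first formula of Theorem 2 is sampling valid, so transparency cannot be omitted.

## 6 Conclusion

The calculus of dRL was designed for final states, but its proofs preserve trajectories and add no sampling instants. Relative to dL, sampling refinement describes its power exactly on positive formulas with transparent refinements. Three further axioms, all sound for the original semantics, make it complete for trajectory inclusion on positive formulas with clocked refinements.

Two questions remain open. One is the exact power of the original calculus when programs have hidden variables. The other is to extend the results to differential ghosts [14], which requires observing only some of the evolving variables.

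## A Proofs for Sections 3 and 4

*Proof (Lemma 1).* Part 3 is a direct induction. Parts 1 and 2 follow by the simultaneous induction of [10, 13], with words carried along. Tests and assignments have empty words. All variables are free in a program constant. Choice, sequence and loops only pass on or concatenate the words given by the induction hypothesis. The horizon of a differential equation depends only on its free variables and records only $x,x'$, so it is the same from $\nu$ and $\tilde\nu$.

For refinements, let $\nu=\tilde\nu$ on $V=\mathrm{FV}(\alpha\le\beta)$ and let $\alpha\le\beta$ be true in $\tilde\nu$. A run $(\nu,w,\omega)$ of $\alpha$ yields a run $(\tilde\nu,w,\tilde\omega)$ of $\alpha$. This yields a run $(\tilde\nu,w',\tilde\omega)$ of $\beta$ with $w\preceq w'$, and then a run $(\nu,w',\mu)$ of $\beta$. The states $\mu$ and $\omega$ agree on $V\cup(\mathrm{MBV}(\alpha)\cap\mathrm{MBV}(\beta))$. Every other variable is bound in neither program and keeps its value from $\nu$. Hence $\mu=\omega$. ∎

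*Proof (Theorem 1).* **Rules.** Modus ponens and both generalization rules preserve validity in each interpretation.

For a substitution $\sigma$, define the adjoint $\sigma^*_\omega I$ as in [12, 13], except that a program constant $a$ denotes the set of runs of $\sigma a$. Let $\nu$ agree with $\omega$ outside the taboo set $U$. We claim that $\sigma^U\phi$ under $I$ and $\phi$ under $\sigma_\omega^*I$ have the same truth value in $\nu$, and that $\sigma^U\alpha$ and $\alpha$ likewise have the same runs from $\nu$.

The induction in [13] uses coincidence at substituted symbols, and bound effect at modalities, sequences and loops. Lemma 1 supplies both. Only two cases inspect words. For a differential equation, the two right-hand sides and the two domains agree in all states that differ from $\nu$ only in $x,x'$, so the horizons are equal. For a refinement, truth in $\nu$ depends only on the runs of its two programs from $\nu$. This proves the claim.

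Taking $U=\emptyset$ and $\omega=\nu$ shows that uniform substitution preserves validity. Taking $U$ to be all variables shows that it preserves local soundness of rules.

**Axioms.** Erasing words from an interpretation does not change the truth of dL formulas, so valid dL formulas are $\preceq$-valid. Axioms that involve only tests and assignments keep their meaning, as all their words are empty. The Kleene algebra equations, (DW), (DE) and (swap) are equalities between sets of runs.

Axioms ($\le_t$), ($[\le]$), ($\cup_l$) and ($\cup_r$) follow from Definition 3 and transitivity. Axiom (;) follows from monotonicity of concatenation. In (det), the prefix has at most one run from each state, and its word is empty. By (;) and induction on $n$, the premises of the three loop axioms give $a^n;b\le b$, $a;b^n\le a$ and $a^n\le b^n$ respectively. Their conclusions follow by taking unions.

Axiom (DX) holds by (A1). After a step $(h,r)$ of $e$, the horizon of $e$ is $h^{+r}$. So (A3) gives $e;e\le e$, and (A1) gives $e\le e;e$. In (ODE), the left side implies the right side because every final state of the second equation satisfies $x'=g(x)\wedge q(x)$. Conversely, the right side says that the whole horizon of $e$ solves the second equation within its domain. By uniqueness of solutions the second horizon extends it, and (A2) applies.

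Finally, the left side of (zero) runs for time zero and has the empty trajectory. The right side of (split) matches a run of the left side by cutting it at $t=c$. Both axioms are therefore valid when $\preceq$ contains $\approx$. ∎

*Proof (Theorem 2).* Trajectory validity is immediate in each case. By the preceding proof, $\vdash_{\rm sw}$ remains sound for an admissible $\preceq$ when $\preceq$-valid axioms are added.

**Without (zero).** Let $w\preceq w'$ mean that $w=\varepsilon$ or $w'\ne\varepsilon$. This is admissible. It validates (split), whose right side has only nonempty words. It refutes the second formula.

**Without (split).** Let $w\preceq w'$ mean that $w$ has at least as many steps of positive duration as $w'$. This is admissible and validates (zero). It refutes the third formula, whose right side needs two such steps to go from $t=0$ to $t=2$.

**Without (swap).** Let a program denote a transition relation $R_\alpha$, defined as usual, together with a $\sigma$-ideal $\mathcal I_\alpha(\nu)$ of subsets of $R_\alpha(\nu)$ for each state $\nu$. A $\sigma$-ideal contains $\emptyset$ and is closed under subsets and countable unions. Program constants denote arbitrary such pairs. The other ideals are as follows.

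- Tests and assignments have $\{\emptyset\}$.
- A differential equation has all subsets of the set $\mathrm{Pos}(\nu)$ of states it reaches in positive time.
- $\mathcal I_{\alpha;\beta}(\nu)$ is generated by the images $R_\beta[A]$ for $A\in\mathcal I_\alpha(\nu)$ and by the ideals $\mathcal I_\beta(\mu)$ for $\mu\in R_\alpha(\nu)$.
- The ideal of a choice is generated by those of its branches, and that of $\alpha^*$ by those of the $\alpha^n$.

Let $\alpha\le\beta$ be true in $\nu$ if $R_\alpha(\nu)\subseteq R_\beta(\nu)$ and $\mathcal I_\alpha(\nu)\subseteq\mathcal I_\beta(\nu)$. Modalities use only $R$.

Images preserve inclusions and unions. Hence sequence is associative, has unit $?true$ and zero $?false$, and distributes over countable unions on both sides. Axiom (;) is checked on generators: for $A\in\mathcal I_a(\nu)$, its premise gives $A\in\mathcal I_c(\nu)$ and $R_b[A]\subseteq R_d[A]$. For $\mu\in R_a(\nu)$, it gives $\mu\in R_c(\nu)$ and $\mathcal I_b(\mu)\subseteq\mathcal I_d(\mu)$. The loop axioms, the other axioms without differential equations, and the valid dL formulas follow as in Theorem 1.

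The tests and assignments in (DW) and (DE) fix all reached states. The left sides of (DX) and (zero) have ideal $\{\emptyset\}$. In (ODE), the left side implies the right as before, and the right side makes every solution of the first equation a solution of the second. Axiom (idemp) holds because $R_e[\mathrm{Pos}(\nu)]=\mathrm{Pos}(\nu)$, and $\mathrm{Pos}(\mu)\subseteq\mathrm{Pos}(\nu)$ for $\mu\in R_e(\nu)$.

For (split), suppose the left side has a run, and let $\mu$ be the state reached at $t=c$. If $t<c$ initially, then $\{\mu\}$ lies in the ideal of $e_t^{\le c}$. Its image under $?t{=}c;e_t$ contains all final states of the left side. If $t=c$ initially, the ideal of the right side contains $\mathrm{Pos}(\mu)=\mathrm{Pos}(\nu)$.

For coincidence, add the following claim to the induction of Lemma 1. If $\nu=\tilde\nu$ on $V\supseteq\mathrm{FV}(\alpha)$ and $A\in\mathcal I_\alpha(\nu)$, there is $\tilde A\in\mathcal I_\alpha(\tilde\nu)$ such that each state of $A$ agrees with some state of $\tilde A$ on $V\cup\mathrm{MBV}(\alpha)$. This property of $A$ passes to subsets and countable unions, so it suffices to treat generators. For $\mathrm{Pos}(\nu)$ take $\mathrm{Pos}(\tilde\nu)$. For $R_\beta[A]$ take $R_\beta[\tilde A]$. For a member of $\mathcal I_\beta(\mu)$, apply the hypothesis to $\mu$ and a corresponding $\tilde\mu\in R_\alpha(\tilde\nu)$.

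In the refinement case, move $A\in\mathcal I_\alpha(\nu)$ to $\tilde A\in\mathcal I_\alpha(\tilde\nu)\subseteq\mathcal I_\beta(\tilde\nu)$ and back to $A'\in\mathcal I_\beta(\nu)$. The argument of Lemma 1 gives $A\subseteq A'$, so $A\in\mathcal I_\beta(\nu)$. The substitution argument of Theorem 1 now applies with the pairs $(R_\alpha(\nu),\mathcal I_\alpha(\nu))$ in place of the sets of runs from $\nu$.

This model refutes the first formula. The ideal of its left side contains a set on which $y$ takes all real values. The ideal of its right side is generated by sets on which $y$ is constant, so $y$ takes only countably many values on each member. ∎

## B Proofs for Sections 5.1 and 5.2

By (;), a subprogram of a sequence may be rewritten using any fact that holds after its prefix. This is done without mention. *Leibniz* refers to instances of $f=g\to(p(f)\leftrightarrow p(g))$. The dL axiom (V) gives $\psi\to[\gamma]\psi$ when $\gamma$ binds no free variable of $\psi$.

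**Lemma 5 (Derived laws).** The following are derivable for concrete $\gamma$ and $\theta$.

- (a) $?\psi;\gamma=\gamma;?\psi$, if $\gamma$ binds no free variable of $\psi$.
- (b) $y=\theta\to(y:=\theta)={?true}$.
- (c) $y:=\theta;\gamma=\gamma$, if $y\in\mathrm{MBV}(\gamma)$ and $y$ is free in neither $\gamma$ nor $\theta$.
- (d) If $y$ does not occur in $\gamma$, then $y:=*$ commutes with $\gamma$. So does $y:=\theta$, if $\theta$ contains neither $y$ nor a bound variable of $\gamma$.
- (e) Induction over a natural number parameter that is nowhere bound in the induction formula, which may contain refinements.

Only (d) uses (swap), and only if $\gamma$ has a differential equation.

*Proof.* (a) Distinguish the cases $\psi$ and $\neg\psi$. By (V) and (?), both sides equal $\gamma$ in the first case and $?false$ in the second.

(b) Apply Leibniz to (stutter).

(c) By (b), the equivalence follows from $y=\theta$. Both of its sides must bind $y$, and $y$ is free in neither. So $y$ is not free in the equivalence, which therefore follows from $\exists y\,(y=\theta)$.

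(d) Use induction on $\gamma$. The atomic cases are (swap) and the axioms of [13] that commute $y:=*$ with tests and with both kinds of assignment. The other cases hold in every Kleene algebra. For $y:=\theta$, use (:=) and (a).

(e) Define $\mathrm{nat}(n)$ as $\langle k:=0;(k:=k+1)^*\rangle k=n$ with $k$ fresh. The base case and induction step for $\psi$ make $\mathrm{nat}(j)\wedge\psi(j)$ an invariant of $j:=j+1$, for fresh $j$. Loop induction gives $[j:=0;(j:=j+1)^*]\psi(j)$. From $\mathrm{nat}(n)$, Leibniz and (V) we obtain $\psi(n)$. ∎

Clean programs preserve $L=0$. By (V) they also preserve all formulas about parameters, including those of the form $\gamma\sqsubseteq\delta$. Hence (;), ($\mathrm{loop}_l$) and ($\mathrm{loop}_r$) give monotonicity and star induction for $\sqsubseteq$. All laws of Kleene algebra are thus available for $\sqsubseteq$, under any assumptions on parameters.

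*Proof (Lemma 2).* A case distinction on $\psi$ reduces the claim to unguarded joins. By (:=), $l:=z\le l:=*$. When $l=0$, Leibniz and Lemma 5 give

$$l:=z;\gamma(l);l:=0\ =\ l:=z;\gamma(z);l:=0\ =\ l:=z;l:=0;\gamma(z)\ =\ \gamma(z).$$

This proves (J1).

For (J2), first suppose that $l$ does not occur in $\delta_1,\delta_2,\eta$. Then $l$ is not free in $\delta_1;\gamma(z);\delta_2\le\eta$. The premise therefore gives this refinement for all $z$ and all $l$, provided the other local variables are zero. Instantiating $z$ by $l$ yields $[l:=*](\delta_1;\gamma(l);\delta_2\le\eta)$. When $L=0$, Lemma 5(d) now gives

$$\begin{aligned}\delta_1;l:=*;\gamma(l);l:=0;\delta_2&=l:=*;\delta_1;\gamma(l);\delta_2;l:=0\\&\le l:=*;\eta;l:=0\ =\ l:=*;l:=0;\eta\ =\ \eta.\end{aligned}$$

The last step uses the merge law $(l:=*;l:=0)=(l:=0)$ and Lemma 5(b).

By (J1) and this special case, two versions of a join with different local variables refine each other. In general, therefore, $l$ can first be replaced by a fresh local variable. ∎

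*Proof (Lemma 3).* Unfold the loop of $\Pi$ once. If $n=0$, only the exit remains, and $\Pi(z,0)\simeq{?true}$. If $n>0$, the exit is blocked. Leibniz, Lemma 5(d) and merging of assignments then give

$$l:=n;\pi(z,l);l:=l-1\ =\ \pi(z,n);l:=n-1,$$

so $\Pi(z,n)\simeq\pi(z,n);\Pi(z,n-1)$. Lemma 2 gives $\pi(z,n)\simeq\mathrm{Mv}(i,a,b)$ when $z^n=(i,a,b)$. By Lemma 5(e), $\Pi(z,n)$ therefore depends, up to $\simeq$, only on the last $n$ moves of $z$.

By Lemma 5(c), $\mathrm{Mv}(i,a,b)$ absorbs $X:=0$ on either side. This gives the first two laws below, and the third follows by induction on $|z|$:

$$\begin{gathered}\mathrm{Rep}(\varepsilon)\simeq X:=0,\qquad\mathrm{Rep}((i,a,b)z)\simeq\mathrm{Mv}(i,a,b);\mathrm{Rep}(z),\\ \mathrm{Rep}(zz')\simeq\mathrm{Rep}(z);\mathrm{Rep}(z').\end{gathered}\tag{1}$$

Consequently,

$$\mathrm{Path}(a,z,b);\mathrm{Path}(c,z',d)\simeq\begin{cases}\mathrm{Path}(a,zz',d)&\text{if }b=c,\\ ?false&\text{otherwise.}\end{cases}\tag{2}$$

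Write $N_\gamma$ for the join in the lemma. We prove $\gamma\simeq N_\gamma$ by induction on $\gamma$.

**Atomic programs.** For $y\in X$ and $l=0$, we have $(l:=*;?y{=}l;l:=0)=(l:=y;l:=0)={?true}$. So $?true$ is the join of the tests for all values of $y$. Repeated use of Lemma 2 gives

$$\textstyle\gamma\simeq\bigvee_{a,b}(?X{=}a;\gamma;?X{=}b).$$

If $\neg\rho_\gamma(a,b)$, the last test provably fails and the body is $?false$. Assume $\rho_\gamma(a,b)$. If $\gamma$ is $e_i$, the body is equivalent to $\mathrm{Path}(a,(i,a,b),b)$ by (1) and Lemma 5(b,c). Otherwise, $X=a$ implies $(\gamma;?X{=}b)=(X:=b)$:

- If $\gamma$ is a test, both sides equal $?true$.
- If $\gamma$ is $y:=\theta$, then $\theta=b_y$. Leibniz turns $\gamma$ into $y:=b_y$, and the test succeeds.
- If $\gamma$ is $y:=*$, the test is equivalent to $y=b_y$, and (:=) gives $y:=b_y$.

In the last two cases, the other assignments of $X:=b$ do nothing by Lemma 5(b). The body is thus equivalent to $?X{=}a;X:=b$, and hence to $\mathrm{Path}(a,\varepsilon,b)$.

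**Choice and sequence.** The executions of a choice are those of its branches, so Lemma 2 gives $N_{\gamma\cup\delta}\simeq N_\gamma\cup N_\delta$. The executions of a sequence are the concatenations with matching endpoints, so Lemma 2 and (2) give $N_{\gamma;\delta}\simeq N_\gamma;N_\delta$.

**Loops.** By (2) and induction on the number of iterations, $\mathrm{Ex}_{\gamma^*}(a,z,b)$ provably implies $\mathrm{Path}(a,z,b)\sqsubseteq\gamma^*$. Hence $N_{\gamma^*}\sqsubseteq\gamma^*$ by (J2). Conversely, Lemma 2 and (2) give

$$?true\simeq N_{?true}\sqsubseteq N_{\gamma^*}\qquad\text{and}\qquad N_{\gamma^*};\gamma\simeq N_{\gamma^*};N_\gamma\sqsubseteq N_{\gamma^*}.$$

Star induction yields $\gamma^*\sqsubseteq N_{\gamma^*}$.

If $\gamma$ has no differential equations, carry out this proof with $m=0$. Then no program in it has one, so (swap) is not used. All scripts are empty, and $N_\gamma\simeq\mathrm{Jmp}(\rho_\gamma)$. ∎

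*Proof (Lemma 4).* Let $e_i$ be $\{x'=\theta_i\ \&\ Q_i\}$, and let $u$ be the variables of $X$ outside $x,x'$. Write $e_i[a]$, $\theta_i[a]$ and $Q_i[a]$ for the results of replacing the free occurrences of $u$ by $a_u$.

The condition of (R1) is $[X:=a]\langle x':=\theta_i;?Q_i\rangle X=b$. For moves, $h_i^a\subseteq h_j^c$ holds exactly when $e_i,e_j$ have the same evolving vector, $a_x=c_x$, and

$$[x:=a_x]\,[e_i[a]]\,(x'=\theta_j[c]\wedge Q_j[c]).\tag{3}$$

For (R6), use $e_i[a]^{\le b_t}$ in (3). So $\rightsquigarrow$ and $\rightsquigarrow^*$ are definable. By (1) and induction on the length of a rewriting sequence, it suffices to treat each rule without context.

**(R1).** The condition gives $X:=0\simeq X:=a;x':=\theta_i;?Q_i;?X{=}b;X:=0$. This refines $\mathrm{Mv}(i,a,b)$ by (DX).

**(R2).** For every move,

$$\mathrm{Mv}(i,a,b)\simeq x:=a_x;\ e_i[a];\ ?(x,x'){=}b_{x,x'};\ X:=0.\tag{4}$$

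Indeed, Leibniz replaces $e_i$ by $e_i[a]$ after $X:=a$. The test on $u$ succeeds because $b_u=a_u$. The rest of the program now must bind $u$ and $x'$ and does not have them free, so Lemma 5(c) removes their initial assignments. By (3) and (ODE), $e_i[a]\le e_j[c]$ holds after $x:=a_x$. Applying (4) to both moves concludes the case.

**(R3).** By Lemma 5(b,c),

$$\mathrm{Mv}(i,a,b);\mathrm{Mv}(i,b,c)\simeq X:=a;e_i;?X{=}b;e_i;?X{=}c;X:=0.\tag{5}$$

Drop the middle test and use (idemp).

**(R4).** Here $b_t=a_t$. By (zero), $\mathrm{Mv}(i,a,b)\sqsubseteq X:=a;x':=\theta_i;X:=0$. This equals $X:=0$ by Lemma 5(c).

**(R5).** Here $a_t\le b_t\le c_t$. Insert the test $t\ge b_t$ after $e_i$ in $\mathrm{Mv}(i,a,c)$. Apply (split), and then $e_i^{\le b_t}\le e_i$, which follows from (ODE). This gives

$$\mathrm{Mv}(i,a,c)\sqsubseteq X:=a;e_i;?t{=}b_t;e_i;?X{=}c;X:=0.$$

By uniqueness of solutions, $\rho_{e_i}(a,b)\to[X:=a;e_i](t=b_t\to X=b)$ is a valid dL formula. So the right side refines (5).

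**(R6).** Let $e$ be $e_i[a]$. When $t\le b_t$, the axioms (split), (zero) and (DE) give, in this order,

$$e;?t{=}b_t\ \le\ e^{\le b_t};?t{=}b_t;e;?t{=}b_t\ \le\ e^{\le b_t};x':=\theta_i[a]\ =\ e^{\le b_t}.$$

The test in (4) implies $t=b_t$, so the right side of (4) refines the same program with $e^{\le b_t}$ in place of $e$. Continue as for (R2). ∎

## C Proof for Section 5.3

*Proof (Theorem 4).* As in Theorem 3, it suffices to find a witness for a transparent refinement $\alpha\le\beta$, now without (swap). If there are differential equations, then $X$ consists of $x,x'$. Lemmas 2 and 3 are used only for programs without differential equations. For such programs $D,E$ that write only $X$ and do not mention $L$, they yield

$$\vdash\forall b\,(\langle D\rangle X{=}b\to\langle E\rangle X{=}b)\to D\le E.\tag{6}$$

Indeed, if $X=a$, the premise gives $?X{=}a;\mathrm{Jmp}(\rho_D)\sqsubseteq\mathrm{Jmp}(\rho_E)$. Then $a$ and $L$ are eliminated as in Theorem 3.

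**Aligning the steps.** For a differential equation $e$ with right-hand side $\theta$ and domain $Q$, let $\hat e$ be $x':=0;e$. Obtain $\alpha^+$ from $\alpha$ by replacing each $e$ by $\hat e$. Obtain $\beta^+$ from $\beta$ by replacing each $e$ by

$$(x':=\theta;?Q)\ \cup\ \hat e;\hat e^*.$$

Lemma 5(c), (DX), (idemp) and star induction prove $\alpha\simeq\alpha^+$ and $\beta\simeq\beta^+$.

Suppose $\alpha\le\beta$ is true in $\nu$ for $\preceq_{\rm s}$. Then every execution of $\alpha^+$ from $\nu$ with word $(h_1,r_1)\cdots(h_n,r_n)$ has a *partner*. This is an execution of $\beta^+$ from $\nu$ with the same final state and a word $(k_1,r_1)\cdots(k_n,r_n)$ such that $h_p\subseteq k_p$. To obtain it, take a matching run of $\beta$. Replace each step whose block is empty by the discrete branch. Cut each other step according to the durations in its block.

By transparency, partners are in the same state at the start of their $p$-th steps. There $x$ is given by $h_p(0)$, $x'$ is zero, and the other variables are as in $\nu$. They are likewise in the same state at the end of these steps.

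**Matrix form.** Three facts from [5] are used. Regular expressions with the same language are equal in every Kleene algebra. Matrices over a Kleene algebra form a Kleene algebra. For possibly rectangular $Y,Z$, the equation $MY=YA$ implies $M^*Y=YA^*$, and $MZ\le ZB$ implies $M^*Z\le ZB^*$.

Number the occurrences of differential equations in $\alpha^+$ as $f_1,f_2,\dots$, and let index 0 stand for the start. Let $D_{ii'}$ be a regular expression for the paths of tests and assignments that lead from the exit of $i$ to the entry of $i'$ in the control flow graph. Let $v_i$ describe those from the exit of $i$ to the end. Put $A_{ii'}=D_{ii'};f_{i'}$ for $i'\ge1$ and $A_{i0}={?false}$. With the unit row vector $u$ at index 0, we have $\alpha^+\simeq uA^*v$.

In the same way, $\beta^+\simeq\bar uB^*\bar v$ with $B_{jj'}=E_{jj'};g_{j'}$, where $g_{j'}$ is $\{x'=\theta_{j'}\ \&\ Q_{j'}\}$.

**Subset construction.** For a set $S$ of indices of $B$, let $\mathrm{next}(S,i',a,b)$ be the set of $j'\ge1$ such that

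$$\rho_{E_{jj'}}(a,b)\text{ for some }j\in S,\qquad\text{and}\qquad[X:=b][f_{i'}](x'=\theta_{j'}\wedge Q_{j'}).$$

For each $S'$, the statement $\mathrm{next}(S,i',a,b)=S'$ is a concrete formula. Define a matrix on pairs $(i,S)$ by

$$M_{(i,S),(i',S')}=\mathrm{Jmp}\big(\rho_{D_{ii'}}(a,b)\wedge\mathrm{next}(S,i',a,b)=S'\big);\ f_{i'},$$

with $?false$ when $i'=0$. Let $Y_{(i,S),i'}$ be $?true$ if $i=i'$, and let $Z_{(i,S),j}$ be $?true$ if $j\in S$. Their other entries are $?false$. Let $\hat u$ be the unit row vector at $(0,\{0\})$, so that $\hat uY=u$ and $\hat uZ=\bar u$.

The cases for $S'$ are exhaustive. By Lemmas 2 and 3, the union of the jumps over all $S'$ is therefore $D_{ii'}$. Thus $MY\simeq YA$, and

$$\alpha\simeq\hat uM^*Yv.\tag{7}$$

Let $j'\in S'$. If $j'=0$, the jump in $M_{(i,S),(i',S')}$ is equivalent to $?false$. Otherwise it refines $\bigcup_{j\in S}E_{jj'}$ by Lemmas 2 and 3. After it, $f_{i'}\le g_{j'}$ holds by a valid dL formula and (ODE). Thus $MZ\sqsubseteq ZB$, and

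$$\hat uM^*Z\bar v\sqsubseteq\beta.\tag{8}$$

**The witness.** Let $C_{i,S}$ be the entry of $\hat uM^*$ at $(i,S)$, and let $\bar v_S$ be $\bigcup_{j\in S}\bar v_j$. Let $W$ be the concrete formula

$$[L:=0]\bigwedge_{i,S}[C_{i,S}]\,\forall b\,\big(\langle v_i\rangle X{=}b\to\langle\bar v_S\rangle X{=}b\big).$$

By (6) and (;), $W\wedge L=0$ provably implies $C_{i,S};v_i\le C_{i,S};\bar v_S$ for all $i,S$. Taking unions and using (7) and (8) gives $\alpha\le\beta$. Since $L$ is free in neither $W$ nor $\alpha\le\beta$, we obtain $\vdash W\to\alpha\le\beta$.

Conversely, let $\alpha\le\beta$ be true in $\nu$ for $\preceq_{\rm s}$. By Lemma 1 we may assume $L=0$ in $\nu$. Let $C_{i,S}$ lead from $\nu$ to $\mu$ along a path $(i_0,S_0),\dots,(i_n,S_n)$ of $M$, and let $v_i$ lead from $\mu$ to $\omega$. Forgetting the sets gives an execution of $\alpha^+$.

Its partner passes through occurrences $j_1,\dots,j_n$. Put $j_0=0\in S_0$. Partners share their states before and after each step, and $h_p\subseteq k_p$. By the definition of next, $j_{p-1}\in S_{p-1}$ therefore implies $j_p\in S_p$. Hence $j_n\in S$, and $\bar v_{j_n}$ leads from $\mu$ to $\omega$. So $W$ is true in $\nu$. ∎
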